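# The Weighted Adaptive Lasso in Heteroscedastic Models of Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider sparse linear regression with a fixed design and error variances that depend on the unknown regression parameter. Wagener and Dette (2013) proved the oracle property of a weighted adaptive Lasso when the number $k_n$ of non-zero coefficients satisfies $k_n^5/n\to0$. For sub-Gaussian errors we show that $k_n^2/n\to0$ suffices for the same estimator, with every preliminary estimate admitted there, and that this condition is sharp. We then construct a randomized preliminary estimate whose error is almost exactly isotropic Gaussian, whatever the variances and the error distribution. If it is computed from a vanishing fraction of the sample, the weighted adaptive Lasso on the remaining observations has the oracle property for $k_n=o(n/\log^2n)$ when the covariates are bounded. No further assumption on the variance function is needed. Sample splitting with a least squares estimate can fail slightly above $k_n=n^{2/3}$.

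**Keywords:** adaptive Lasso, heteroscedasticity, oracle property, estimated weights, stochastic approximation.

**Mathematics Subject Classification:** primary 62J05, 62J07.

## 1. INTRODUCTION

A penalized estimator has the oracle property of Fan and Li (2001) if it finds the non-zero coefficients with probability tending to one and estimates them as well as if their positions were known. For homoscedastic linear models Zou (2006) proved this property for the adaptive Lasso in fixed dimension, and Huang et al. (2008) allowed more covariates than observations. Under heteroscedasticity the benchmark is generalized least squares in the true model with the true variances. In fixed dimension, estimating the variances costs nothing to first order (see Carroll and Ruppert (1988), and Wagener and Dette (2012) for penalized estimators). We ask how far this remains true when the number $k_n$ of non-zero coefficients grows with the sample size $n$.

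Wagener and Dette (2013) studied this question for standard deviations $\sigma(x_i,\beta_0)$, where $\beta_0$ is the regression parameter and $\sigma$ is a known function with bounded first and second partial derivatives. Their weighted adaptive Lasso has the oracle property if $k_n^5/n\to0$. Ziel (2016) extended the method to time series. He assumes that the weights are estimated with error $o_P(k_n^{-1/2})$, which permits large $k_n$ if the weights can be estimated at rate $n^{-1/2}$. In the model of Wagener and Dette the available bound on this error is $k_n/\sqrt n$, and his assumption then amounts to $k_n^3/n\to0$.

Related results exist for other variance models. Kolar and Sharpnack (2012) and Sharpnack and Kolar (2014) treated log-linear variances, in the second paper with Gaussian errors and sparsity polynomially smaller than $\sqrt n$. Zhou and Zhang (2026) obtained oracle inference with cross-fitted nonparametric weights for sparsity $o(n^{1/3})$.

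This article has two main results for the model of Wagener and Dette, which we describe for sub-Gaussian errors. First, their estimator has the oracle property as soon as $k_n^2/n\to0$, and it can be asymptotically biased if $k_n^2=n$. Second, a different construction of the weights gives the oracle property whenever the largest leverage in the true model is $o(1/\log^2n)$. For bounded covariates this means $k_n=o(n/\log^2n)$. The oracle itself needs the largest leverage to tend to zero, so only a logarithmic factor is lost.

Both results come from one observation. An error of Euclidean size $\sqrt{k_n/n}$ in the parameter can change a variance by $k_n/\sqrt n$. An *isotropic Gaussian* error of that size changes it only by $\sqrt{k_n/n}$, because the Laplacian of the variance function is of order $k_n$. For the first result we use Gaussian smoothing inside the proof. For the second we construct an estimator whose error has this distribution, although the design is correlated and the errors are heteroscedastic with an unknown law.

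Section 2 fixes the notation. Section 3 treats the estimator of Wagener and Dette, and Section 4 the new one. Section 5 gives two examples that show the limits of the usual preliminary estimates. All proofs are in Section 6.

## 2. PRELIMINARIES

The observations follow the model
$$Y_i=x_i^T\beta_0+e_i,\qquad e_i=\sigma(x_i,\beta_0)\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
The $x_i\in\mathbb R^p$ are nonrandom, the positive function $\sigma$ is known, and the $\varepsilon_i$ are independent and identically distributed with mean 0 and variance 1. The design matrix $X$ has columns $x(1),\dots,x(p)$.

We split vectors $\beta\in\mathbb R^p$ into the first $k$ coordinates $\beta(1)$ and the rest $\beta(2)$. The coordinates are labelled so that $\beta_0(2)=0$ and $\theta_0=\beta_0(1)$ has no zero entry; this labelling is unknown to the statistician. Both $p=p_n$ and $k=k_n\ge1$ may depend on $n$. Let $Z$ consist of the first $k$ columns of $X$, with rows $z_i^T$. Put
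$$b_n=\min_{j\le k}|\beta_{0,j}|,\qquad h_n=\frac1n\max_{i\le n}\|z_i\|_2^2,\qquad C_{11}=\frac1nZ^TZ,\qquad D_{11}=\frac1nZ^TW_0Z,$$
where $W_0=\operatorname{diag}(\sigma(x_i,\beta_0)^{-2})$.

For a nonnegative diagonal matrix $W$ and a preliminary estimator $\tilde\beta$ define
$$\widehat\beta_W=\operatorname{argmin}_\beta\Big[(Y-X\beta)^TW(Y-X\beta)+\lambda_n\sum_{j=1}^p|\beta_j|/|\tilde\beta_j|\Big], \tag{2.2}$$
with $\beta_j$ set to zero if $\tilde\beta_j=0$. The choice $W=I_n$ gives the adaptive Lasso $\widehat\beta_{\rm lse}$. The choice $W=\operatorname{diag}(\sigma(x_i,\overline\beta)^{-2})$, with a second preliminary estimator $\overline\beta$, gives the estimator $\widehat\beta_{\rm wlse}$ of Wagener and Dette. The oracle is $\widehat\theta_{\rm gls}=(Z^TW_0Z)^{-1}Z^TW_0Y$.

An estimator $\widehat\beta$ is *sign consistent* (Zhao and Yu (2006)) if $P(\operatorname{sign}\widehat\beta=\operatorname{sign}\beta_0)\to1$. It has the *oracle property* if in addition, for every sequence of unit vectors $\alpha_n\in\mathbb R^k$,
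$$\frac{\sqrt n}{s_n}\alpha_n^T\big(\widehat\beta(1)-\theta_0\big)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad s_n^2=\alpha_n^TD_{11}^{-1}\alpha_n. \tag{2.3}$$

## 3. WEIGHTED ADAPTIVE LASSO

We work under the following conditions, in which no constant depends on $n$.

(i) $\|x(j)\|_2^2=n$ for all $j$.

(ii) For a constant $b>0$ and a sequence $r_n\to\infty$,
$$P\Big(\min_{j\le k}|\tilde\beta_j|\ge b_n/b,\ \max_{j>k}|\tilde\beta_j|\le1/r_n\Big)\to1.$$

(iii) $P(|\varepsilon_1|>x)\le K\exp(-\tilde Kx^d)$ for all $x>0$, where $K,\tilde K>0$ and $1\le d\le2$.

(iv) We have
$$\text{(a) }\frac{(\log 2k)^{1/d}}{\sqrt n\,b_n}\to0,\qquad\text{(b) }\pi_n:=\frac{\lambda_n\sqrt k}{\sqrt n\,b_n}\to0,\qquad\text{(c) }\frac{\sqrt n\,(\log(2+p-k))^{1/d}}{\lambda_nr_n}\to0.$$

(v) The eigenvalues of $C_{11}$ lie in an interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

(vi) On a ball $\|\theta-\theta_0\|_2<\rho_0$, the functions $\theta\mapsto\sigma(x_i,(\theta,0))$ are twice differentiable. Their values are uniformly bounded away from $0$ and $\infty$ there, and their first and second partial derivatives are uniformly bounded.

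(vii) $h_n\to0$.

Apart from (iv), these are the assumptions of Theorem 3.2 in Wagener and Dette (2013), where we take their neighborhood of $\beta_0$ to be a Euclidean ball of fixed radius. Condition (iv)(a) has a power of $\log 2k$ where they have $k$, and their requirement $k\sqrt n/(\lambda_nr_n)\to0$ is dropped.

Condition (iv)(b) controls the bias caused by the penalty. It appears in their paper with $\sqrt{b_n}$ in place of $b_n$, which is the same for $b_n$ of constant order. We use $b_n$ because the final bound in their inequality (6.17) should be $b\sqrt{k}/b_n$. Their variant for errors with only two moments is not considered here.

Put $\ell_n=1$ if $d>1$ and $\ell_n=\log n$ if $d=1$.

**Theorem 3.1.** *Assume* (i)–(vii) *and $k^2\ell_n=O(n)$. Let $\overline\beta$ be any estimator such that*
$$P(\overline\beta(2)=0)\to1,\qquad\|\overline\beta(1)-\theta_0\|_2=O_P(\sqrt{k/n}). \tag{3.1}$$
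*Then $\widehat\beta_{\rm wlse}$ is sign consistent, and for every sequence of unit vectors $\alpha_n$*
$$\sqrt n\,\alpha_n^T\big(\widehat\beta_{\rm wlse}(1)-\widehat\theta_{\rm gls}\big)=O_P\Big(\frac k{\sqrt n}+\frac{k^2\ell_n}n+\pi_n\Big). \tag{3.2}$$
*In particular, $\widehat\beta_{\rm wlse}$ has the oracle property if $k^2\ell_n/n\to0$.*

**Remark 3.1.** The estimator $\overline\beta$ may depend on the data in an arbitrary way. By Lemma 6.1 below, $\widehat\beta_{\rm lse}$ satisfies (3.1). If $b_n$ is bounded, condition (v)(a) of Wagener and Dette already implies $k^2\ell_n/n\to0$, so their assumption $k^5/n\to0$ needs no replacement. The term $k/\sqrt n$ in (3.2) is attained in the example of Section 5.1.

## 4. WEIGHTED ADAPTIVE LASSO WITH A RANDOMIZED PRELIMINARY ESTIMATE

Two difficulties arise beyond $k=\sqrt n$. The dependence between the weights and the errors creates a bias, which sample splitting removes. In addition, the weights may be inconsistent even though (3.1) holds. The following procedure deals with both.

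Choose a slowly increasing sequence $\omega_n\to\infty$ and set
$$m=\lceil n/\omega_n\rceil,\qquad\eta=\frac{\omega_n^2\log n}n,\qquad B=\omega_n(\log n)^{1/d},\qquad t_n=\eta B^2.$$
All randomization below is independent of the data and of $\tilde\beta$.

*Step 1.* Let $\widehat S$ be the support of $\widehat\beta_{\rm lse}$.

*Step 2.* Draw $2m$ indices successively, uniformly and without replacement from $\{1,\dots,n\}$. Let $J$ be the set of all of them, $J_0$ the set of the first $m$, and $i_1,\dots,i_m$ the others in the order drawn. Let $\theta^{(0)}$ be a least squares estimate in the model $\widehat S$ from the observations in $J_0$.

*Step 3.* Let $v_l$ be the restriction of $x_{i_l}$ to $\widehat S$. For $l=1,\dots,m$ compute
$$\theta^{(l)}=\theta^{(l-1)}+\eta B\,T_l\operatorname{sign}\big(Y_{i_l}-v_l^T\theta^{(l-1)}+BU_l\big)\,v_l, \tag{4.1}$$
where the $T_l$ are standard exponential, the $U_l$ are uniform on $[-1,1]$, and all are independent. Let $\overline\beta$ equal $\theta^{(m)}$ on $\widehat S$ and zero elsewhere.

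*Step 4.* Let $\widehat\beta_{\rm rwlse}$ be the estimator (2.2) with $W_{ii}=\sigma(x_i,\overline\beta)^{-2}$ for $i\notin J$ and $W_{ii}=0$ for $i\in J$.

**Theorem 4.1.** *Assume* (i)–(vi) *and*
$$h_n(\log n)^2\to0,\qquad\frac{k(\log n)^{1+2/d}}n\to0. \tag{4.2}$$
*Let $\omega_n\to\infty$ so slowly that $\omega_n^2h_n(\log n)^2\to0$ and $kt_n\to0$. Then $\widehat\beta_{\rm rwlse}$ has the oracle property, and for every sequence of unit vectors $\alpha_n$*
$$\sqrt n\,\alpha_n^T\big(\widehat\beta_{\rm rwlse}(1)-\widehat\theta_{\rm gls}\big)=O_P\big(\omega_n^{-1/2}+\sqrt{kt_n}+\pi_n\big). \tag{4.3}$$
*Moreover, $s_n^2$ may be replaced in* (2.3) *by $\widehat s_n^{\,2}=n\alpha_n^T(Z^TWZ)^{-1}\alpha_n$, with $W$ from Step* 4.

The proof rests on the following description of the preliminary estimate.

**Theorem 4.2.** *Under the assumptions of Theorem* 4.1, *the estimator $\overline\beta$ of Step* 3 *can be coupled with a vector $G\sim\mathcal N(0,I_k)$ so that, for every fixed $a>0$,*
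$$P\Big(\overline\beta(2)=0,\ \big\|\overline\beta(1)-\theta_0-\sqrt{t_n}\,G\big\|_2\le n^{-a}\Big)\to1.$$

The Gaussian law in Theorem 4.2 involves neither the design nor the variances, and it depends on the error distribution only through the choice of $B$.

**Remark 4.1.** Condition (i) gives $h_n\ge k/n$. For $d=2$, condition (4.2) therefore reduces to $h_n(\log n)^2\to0$, and for bounded covariates to $k=o(n/\log^2n)$. Unless the errors are normal, $h_n\to0$ is necessary for the asymptotic normality of all contrasts of the oracle itself (Huber (1973)). We do not know whether the logarithms in (4.2) can be removed. The choice $\omega_n=\log\log n$ is admissible whenever $h_n(\log n)^{2+2/d}$ is bounded.

**Remark 4.2.** Conditions (ii) and (iv) are compatible with such large models. Let $d=2$ and let $b_n$ be of constant order. If $X^TX/n$ is well conditioned, least squares satisfies (ii) for every $r_n\to\infty$ with $r_n=o(\sqrt{n/\log n})$. A suitable $\lambda_n$ then exists whenever $k=o(n/\log^2n)$. For $p>n$ one can hard-threshold any estimator that is consistent in the maximum norm, which gives (ii) for arbitrary $r_n$. The Lasso is such an estimator under a restricted eigenvalue condition if $k\log p=o(n)$ (see Bickel et al. (2009)).

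**Remark 4.3.** Several ingredients of (4.1) are known. Adding uniform noise before taking a sign is classical dithering; Yu et al. (2026) is a recent use in optimization. Moves whose direction, but not length, depends on a gradient occur in the Barker proposal of Livingstone and Zanella (2022). Mauri and Zanella (2024) and Mensch et al. (2026) exploit the robustness of such moves to gradient noise. Bierkens et al. (2019) showed that a continuous-time sampler can keep its invariant law under unbiased gradient noise, and Lou et al. (2024) change noise distributions by approximating signed kernels. The point here is that *exponential* step lengths make an isotropic Gaussian law invariant at each single step (Lemma 6.3), so that every observation has to be used only once.

## 5. TWO EXAMPLES

In both examples $n$ and $k$ run through powers of two, $p=k+1$, and the $\varepsilon_i$ are standard normal. The matrix $Z$ has $k$ distinct rows $q_1^T,\dots,q_k^T$, each repeated $n/k$ times. Within each such group the inactive covariate $x_{i,k+1}$ takes the values $1$ and $-1$ equally often. We take $\tilde\beta$ to be the least squares estimator, $\lambda_n=(n/k)^{1/4}$ and $r_n=\sqrt{n/\lambda_n}$.

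### 5.1. Sharpness of Theorem 3.1

Let $n=k^2$, and let the $q_r^T$ be the rows of a Hadamard matrix whose first column consists of ones. Put $\theta_0=2\pi(1,\dots,1)^T$ and
$$\sigma(x_i,\beta)^{-2}=1+x_{i,k+1}\Big(\frac12+\frac14\sin(x_i^T\beta)\Big).$$

**Proposition 5.1.** *This model satisfies* (i)–(vii) *with $s_n=1$. For $\overline\beta=\widehat\beta_{\rm lse}$, the first coordinate of $\sqrt n(\widehat\beta_{\rm wlse}-\beta_0)$ converges in distribution to $\mathcal N(-1/6,1)$.*

### 5.2. Sample Splitting Alone Is Not Enough

Let $k=o(n)$ and $k^{3/2}/(n\log n)\to\infty$. For a Hadamard matrix $H$ of order $k/2$ put
$$M=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad C_{11}=I_k-\frac{M}{\sqrt{2k}},$$
and let the $q_r$ be the columns of $\sqrt k\,C_{11}^{1/2}$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$N(u)=\frac1k\sum_{j=1}^k\cosh((Mu)_j),\qquad\Phi(u)=\psi\Big(\frac{u^TMu}{\log k}\Big)\psi(3-N(u)).$$
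With $\mathbf 1=(1,\dots,1)^T$, let $\theta_0=\mathbf 1$ and $\sigma(x_i,\beta)^{-2}=1+\frac12x_{i,k+1}\Phi(\beta(1)-\mathbf 1)$.

**Proposition 5.2.** *This model satisfies* (i)–(vii). *Let $\overline\beta$ be the least squares estimator in the true model, computed from an independent copy of the whole sample. Then the statistic in* (2.3) *for $\widehat\beta_{\rm wlse}$ converges in distribution to $\mathcal N(0,5/4)$.*

If also $k=o(n/\log^2n)$, Theorem 4.1 gives the limit $\mathcal N(0,1)$ for $\widehat\beta_{\rm rwlse}$ in the same model, without any additional data.

## 6. APPENDIX: PROOF OF THE MAIN RESULTS

### 6.1. Auxiliary Results

The letters $c,C$ denote positive constants that depend only on the constants in the assumptions, and $n$ is taken large. By (iii) and (vi) there is a constant $C_0$ such that
$$\mathrm E\exp\big(|a^Te/C_0|^d\big)\le2\qquad\text{for all }a\in\mathbb R^n\text{ with }\|a\|_2\le1. \tag{6.1}$$
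For $d=1$ this follows from Bernstein's inequality. For $d>1$ it follows from Chernoff's bound, because $\log\mathrm E\exp(x\varepsilon_1)\le C(x^2+|x|^{d/(d-1)})$ and $d/(d-1)\ge2$.

In particular $\|a^Te\|_{L_q}\le Cq^{1/d}$ for $q\ge2$. The maximum of $N$ random variables satisfying this moment bound is $O_P((\log2N)^{1/d})$, as one sees by taking $q=\max(2,\log N)$.

Write $w_i(u)=\sigma(x_i,(\theta_0+u,0))^{-2}$ and $W(u)=\operatorname{diag}(w_i(u))$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. We replace $w_i(u)$ by
$$w_i(0)+\chi(\|u\|_2^2/\rho_0^2)\big(w_i(u)-w_i(0)\big).$$
This changes nothing for $\|u\|_2\le\rho_0/2$, so it is harmless whenever $\overline\beta(1)$ is consistent in Euclidean norm. In the proofs of Theorems 3.1 and 4.1 we may thus assume that, on all of $\mathbb R^k$,
$$c\le w_i\le C,\qquad|\partial_jw_i|\le C,\qquad|\partial_j^2w_i|\le C. \tag{6.2}$$

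Call a nonnegative diagonal matrix $W$ *regular* if $W\preceq CI_n$ and $Z^TWZ\succeq cnI_k$. For regular $W$ the matrices
$$A(W)=\sqrt n\,(Z^TWZ)^{-1}Z^TW,\qquad R(W)=W-WZ(Z^TWZ)^{-1}Z^TW$$
have bounded operator norms.

Note that $\sqrt n(\widehat\theta_{\rm gls}-\theta_0)=A(W_0)e$. The linear form $\alpha_n^TA(W_0)e$ has variance $s_n^2\ge c$, and its coefficients are bounded by $C\sqrt{h_n}$. Lindeberg's theorem and (vii) give
$$\alpha_n^TA(W_0)e/s_n\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{6.3}$$

The next lemma is the Karush–Kuhn–Tucker argument of Huang et al. (2008) and Wagener and Dette (2013), in the form we need.

**Lemma 6.1.** *Assume* (i)–(vi). *Let $W$ be random and regular with probability tending to one, and suppose that*
$$\|A(W)e\|_\infty=O_P\big((\log2k)^{1/d}\big),\qquad\max_{j>k}\frac{|x(j)^TR(W)e|}{\sqrt n}=O_P\big((\log(2+p-k))^{1/d}\big). \tag{6.4}$$
*Then $\widehat\beta_W$ is sign consistent and*
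$$\big\|\sqrt n(\widehat\beta_W(1)-\theta_0)-A(W)e\big\|_2=O_P(\pi_n).$$
*Condition* (6.4) *holds if $W_{ii}=0$ on a random, possibly empty, set $J$ and, given $(J,W)$, the errors $e_i$, $i\notin J$, have their original joint law.*

*Proof.* Work on the event that $W$ is regular and the inequalities in (ii) hold. Put $\widehat s_j=\operatorname{sign}(\beta_{0,j})/|\tilde\beta_j|$ for $j\le k$, and
$$v=\frac{\lambda_n}2(Z^TWZ)^{-1}\widehat s,\qquad\theta=\theta_0+n^{-1/2}A(W)e-v.$$
Since $\|\widehat s\|_2\le b\sqrt k/b_n$, we have $\sqrt n\|v\|_2\le C\pi_n$. By (6.4) and (iv)(a), (b), $\|\theta-\theta_0\|_\infty=o_P(b_n)$. Hence $\theta$ has the signs of $\theta_0$ with probability tending to one.

Next, $W(Y-Z\theta)=R(W)e+WZv$. This gives $Z^TW(Y-Z\theta)=\lambda_n\widehat s/2$ and, by (iv)(c),
$$\max_{j>k}|x(j)^TW(Y-Z\theta)|\le\max_{j>k}|x(j)^TR(W)e|+C\sqrt n\,\pi_n=o_P(\lambda_nr_n).$$
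With probability tending to one, $(\theta,0)$ therefore satisfies the optimality conditions for (2.2), with strict inequality for $j>k$. All minimizers have the same value of $WX\beta$. So they all vanish for $j>k$, and they coincide because $Z^TWZ$ is invertible.

For the last assertion, the columns of $A(W)$ and $R(W)$ with index in $J$ are zero. Thus (6.1) applies conditionally on $(J,W)$. □

With $W=I_n$ we see that $\widehat\beta_{\rm lse}$ is sign consistent. It satisfies (3.1) because $\mathrm E\|A(I_n)e\|_2^2\le Ck$.

### 6.2. Proof of Theorem 3.1

The key is the following maximal inequality. Its first step is the usual PAC-Bayesian change of measure (see Catoni (2007)). Such bounds were used at several scales by Audibert and Bousquet (2007), and successive Gaussian smoothing appears in Lugosi and Neu (2023). Here the scales are linked by the heat equation.

**Lemma 6.2.** *Let $f:\mathbb R^k\to\mathbb R^n$ be twice differentiable, with $\|\partial_jf\|_2\le1$ and $\|\partial_j^2f\|_2\le1$ everywhere for all $j$. Then, for $r>0$ and $q\ge2$,*
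$$\Big\|\sup_{\|u\|_2\le r}|(f(u)-f(0))^Te|\Big\|_{L_q}\le Cq^{1/d}\big(r\sqrt k+r^2k\ell_n\big).$$

*Proof.* All suprema are over $\|u\|_2\le r$. Let $\gamma_{u,s}=\mathcal N(u,sI_k)$ and $P_sg(u)=\int g\,d\gamma_{u,s}$.

Consider first $g(y)=a(y)^Te$, where $a$ is measurable and $\|a(y)\|_2\le1$. The variable $\Xi=\int\exp(|g/C_0|^d)\,d\gamma_{0,s}$ satisfies $\Xi\ge1$, and $\mathrm E\,\Xi\le2$ by (6.1). We apply Jensen's inequality and the entropy inequality $\int\phi\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int\exp(\phi)\,d\nu$. They give, for all $u$ simultaneously,
$$|P_sg(u)/C_0|^d\le\int|g/C_0|^d\,d\gamma_{u,s}\le\frac{\|u\|_2^2}{2s}+\log\Xi.$$
We have $P(\log\Xi>x)\le2\exp(-x)$, and also $|g|\le\|e\|_2$. Consequently
$$\big\|\sup_u|P_sg(u)|\big\|_{L_q}\le Cq^{1/d}\min\big\{(r^2/s)^{1/d},\sqrt n\big\},\qquad0<s\le r^2. \tag{6.5}$$

Now let $F(u)=f(u)^Te$ and $t=r^2$. Gaussian integration by parts gives
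$$P_tF-F=\frac12\sum_{j=1}^k\int_0^tP_s\partial_j^2F\,ds.$$
Applying (6.5) to $\partial_j^2F$ and using Minkowski's inequality, we obtain
$$\big\|\sup_u|P_tF(u)-F(u)|\big\|_{L_q}\le Cq^{1/d}kr^2\int_0^1\min\{x^{-1/d},\sqrt n\}\,dx\le Cq^{1/d}kr^2\ell_n.$$
By the mean value theorem,
$$\sup_u|P_tF(u)-P_tF(0)|\le r\Big(\sum_{j=1}^k\sup_u|P_t\partial_jF(u)|^2\Big)^{1/2}.$$
By (6.5) with $s=t$ and the triangle inequality in $L_{q/2}$, the right-hand side has $L_q$-norm at most $Cq^{1/d}r\sqrt k$. The two bounds prove the lemma. □

For a unit vector $\alpha$ and for $j>k$, consider
$$f(u)=A(W(u))^T\alpha\qquad\text{and}\qquad f(u)=R(W(u))x(j)/\sqrt n.$$
These functions are obtained by applying to a unit vector at most two products of the matrices $W(u)$, $Z/\sqrt n$, $Z^T/\sqrt n$ and $D(u)^{-1}$, where $D(u)=Z^TW(u)Z/n$. By (v), (6.2) and the rule $\partial(D^{-1})=-D^{-1}(\partial D)D^{-1}$, each factor is bounded in operator norm, together with its first and pure second partial derivatives. So Lemma 6.2 applies to $f/C$.

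Take $r=L\sqrt{k/n}$ with $L$ fixed. For each of these functions,
$$\Big\|\sup_{\|u\|_2\le r}|(f(u)-f(0))^Te|\Big\|_{L_q}\le C_Lq^{1/d}\Big(\frac k{\sqrt n}+\frac{k^2\ell_n}n\Big). \tag{6.6}$$
As $k^2\ell_n=O(n)$, (6.6) and (6.1) show that $\sup_u|f(u)^Te|$ has $L_q$-norm $O(q^{1/d})$, uniformly over these functions.

By (3.1), the event that $\overline\beta(2)=0$ and $\overline u=\overline\beta(1)-\theta_0$ lies in the ball has limiting probability arbitrarily close to one for large $L$. Maximizing over the coordinate vectors $\alpha$ and over $j>k$ proves (6.4) for $W=W(\overline u)$. Lemma 6.1 gives sign consistency, and together with (6.6) for $\alpha=\alpha_n$ it gives (3.2). The oracle property follows from (6.3). □

### 6.3. Proof of Theorem 4.2

For $\rho\in\mathbb R$ let $\mu_\rho$ be the signed measure on $\mathbb R$ with density
$$\tfrac12(1+\rho\operatorname{sign}x)\exp(-|x|).$$
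For $|\rho|\le1$ it is a probability measure with mean $\rho$. The total variation norm of $\mu_\rho-\mu_{\rho'}$ is $|\rho-\rho'|$.

**Lemma 6.3.** *Let $\nu=\mathcal N(0,\eta I_k)$ and $v\in\mathbb R^k$. The image of the signed measure $\nu(du)\,\mu_{-v^Tu}(dx)$ under $(u,x)\mapsto u+\eta xv$ is $\nu$.*

*Proof.* The Fourier transform of $\mu_\rho$ at $y$ is $(1+\mathrm i\rho y)/(1+y^2)$. Fix $a\in\mathbb R^k$, put $y=\eta a^Tv$, and let $\varphi$ be the characteristic function of $\nu$. Then $\int v^Tu\exp(\mathrm ia^Tu)\,\nu(du)=\mathrm iy\varphi(a)$. The Fourier transform of the image at $a$ is therefore
$$\int\exp(\mathrm ia^Tu)\,\frac{1-\mathrm iy\,v^Tu}{1+y^2}\,\nu(du)=\frac{1+y^2}{1+y^2}\,\varphi(a)=\varphi(a).\qquad\square$$

By Lemma 6.1, $\widehat S=\{1,\dots,k\}$ with probability tending to one. In this subsection and the next it thus suffices to study the procedure with $\widehat S$ *replaced* by $\{1,\dots,k\}$. No conditioning on the selection event is involved. Then $v_l=z_{i_l}$, and
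$$\eta\|v_l\|_2^2\le\tau:=\eta nh_n=o(1/\log n). \tag{6.7}$$

We use the matrix Chernoff bound for sampling without replacement (Tropp (2011), Theorem 2.2, with deviation parameter $1/2$). Suppose that $l$ matrices are drawn from a finite family of positive semidefinite $k\times k$ matrices of norm at most $L$, whose average has its spectrum in $[\kappa_1,\kappa_2]$. Then their sum has its spectrum in $[l\kappa_1/2,3l\kappa_2/2]$ with probability at least $1-2k\exp(-l\kappa_1/(10L))$.

We apply this to the matrices $z_iz_i^T$ with $L=nh_n$ and $l=m,2m$. Since $m/(nh_n\log n)\to\infty$ and $m=o(n)$, with probability tending to one
$$\sum_{i\in J_0}z_iz_i^T\succeq\frac{m\kappa_1}2I_k,\qquad\sum_{i\notin J}z_iz_i^T\succeq\frac{n\kappa_1}2I_k. \tag{6.8}$$

Put $\Delta_l=(\theta^{(l)}-\theta_0)/B$. We compare this sequence with two auxiliary chains. Let $[y]$ denote $y$ truncated to $[-1/2,1/2]$, let $Q(\rho,\cdot)$ be the quantile function of $\mu_\rho$, and let $V_1,\dots,V_m$ be new independent uniform variables on $(0,1)$. Both chains follow the recursion
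$$\Lambda_l=\Lambda_{l-1}+\eta\,Q\big([-v_l^T\Lambda_{l-1}],V_l\big)\,v_l \tag{6.9}$$
with the same $V_l$. The chain $\Delta'$ starts at $\Delta_0$. The chain $\Gamma$ starts at an independent vector $\Gamma_0\sim\nu$. Let $\mathcal A_l$ be the event that
$$|v_j^T\Delta'_{j-1}|\le\tfrac12\quad\text{and}\quad|v_j^T\Gamma_{j-1}|\le\tfrac12\qquad\text{for all }j\le l.$$

*(a) With probability tending to one, no truncation occurs.* Let $\Lambda$ be either chain. Put $\rho_j=[-v_j^T\Lambda_{j-1}]$ and $\zeta_j=Q(\rho_j,V_j)-\rho_j$. Given all indices and the starting values, the $\zeta_j$ are martingale differences. Since $|Q(\rho_j,V_j)|$ is conditionally standard exponential, their conditional moment generating functions are at most $\exp(Cx^2)$ for $|x|\le1/2$.

Fix $l$. Define $y_{l-1}=v_l$ and $y_{j-1}=(I_k-\eta v_jv_j^T)y_j$ for $j=l-1,\dots,1$. These vectors depend only on the indices. If there is no truncation before step $l$, then
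$$v_l^T\Lambda_{l-1}=y_0^T\Lambda_0+\sum_{j<l}c_j\zeta_j,\qquad c_j=\eta v_j^Ty_j. \tag{6.10}$$
By (6.7), $\|y_j\|_2^2-\|y_{j-1}\|_2^2\ge\eta(v_j^Ty_j)^2$. Hence
$$\|y_j\|_2^2\le nh_n,\qquad|c_j|\le\tau,\qquad\sum_{j<l}c_j^2\le\tau.$$
Chernoff's bound shows that the sum in (6.10) exceeds $1/4$ in absolute value with probability at most $2\exp(-c/\tau)=o(1/n)$.

The same bound holds for $y_0^T\Gamma_0$, which is conditionally centered normal with variance at most $\tau$. Given indices satisfying (6.8), $By_0^T\Delta_0$ is a linear form in the errors with squared coefficient norm at most $2nh_n/(m\kappa_1)\le1$. By (6.1), $|y_0^T\Delta_0|>1/4$ then has conditional probability at most $2\exp(-cB^d)=o(1/n)$. A union bound over the first step at which truncation occurs gives $P(\mathcal A_m)\to1$.

*(b) The auxiliary chains merge.* We have
$$Q(\rho,V)=\begin{cases}\log\dfrac{2V}{1-\rho},&V\le(1-\rho)/2,\\[2mm]\log\dfrac{1+\rho}{2(1-V)},&V>(1-\rho)/2.\end{cases}$$
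This is continuous in $\rho$, and on $[-1/2,1/2]$ its piecewise derivative lies in $[2/3,2]$. On $\mathcal A_l$ the difference $\delta_l=\Delta'_l-\Gamma_l$ therefore satisfies $\delta_l=(I_k-\eta\vartheta_lv_lv_l^T)\delta_{l-1}$ for some $\vartheta_l\in[2/3,2]$. Once $\tau\le1/4$, this yields
$$\|\delta_l\|_2^2\le\|\delta_{l-1}\|_2^2-\eta(v_l^T\delta_{l-1})^2\qquad\text{on }\mathcal A_l. \tag{6.11}$$
The right-hand side is nonnegative on the whole sample space.

Let $\mathcal F_l$ be generated by $J_0$, $\Delta_0$, $\Gamma_0$ and $(i_j,V_j)$, $j\le l$. Let $\mathcal H_l\in\mathcal F_l$ be the event that $\mathcal A_l$ occurs, the first inequality in (6.8) holds, and
$$\sum_{i\notin J_0\cup\{i_1,\dots,i_l\}}z_iz_i^T\succeq\frac{n\kappa_1}2I_k.$$
These events decrease in $l$, and $P(\mathcal H_m)\to1$.

Given $\mathcal F_{l-1}$, the index $i_l$ is uniform on the indices not yet drawn. On $\mathcal H_{l-1}$ the conditional mean of $(v_l^T\delta_{l-1})^2$ is thus at least $\kappa_1\|\delta_{l-1}\|_2^2/2$. By (6.11),
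$$\mathrm E\big[\|\delta_l\|_2^21_{\mathcal H_l}\big]\le(1-\eta\kappa_1/2)\,\mathrm E\big[\|\delta_{l-1}\|_2^21_{\mathcal H_{l-1}}\big].$$
The expectation for $l=0$ is at most $C(k/m+k\eta)\le Cn$, and $m\eta\ge\omega_n\log n$. Hence $\|\delta_m\|_2=o_P(n^{-a})$ for every $a$.

*(c) The law of $\Gamma_m$.* Fix the indices. Without truncation, the transition in (6.9) is the signed kernel of Lemma 6.3. One step therefore moves $\nu$ in total variation by at most
$$\int|v_l^Tu|\,1\{|v_l^Tu|>1/2\}\,\nu(du)\le2\exp(-c/\tau)=o(1/n).$$
Markov kernels do not increase total variation distance. So the law of $\Gamma_m$ is within $o(1)$ of $\nu$, uniformly in the indices. We can thus couple $\Gamma_m$ with $G\sim\mathcal N(0,I_k)$ so that $P(\Gamma_m\ne\sqrt\eta\,G)\to0$.

*(d) Comparison with* (4.1). Fix the indices and $\Delta_0$. The errors $e_{i_1},\dots,e_{i_m}$ are still independent and centered, so $\Delta$ is a Markov chain. Its increments are $\eta\xi_lv_l$, where
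$$\xi_l=T_l\operatorname{sign}\big(e_{i_l}/B-y+U_l\big),\qquad y=v_l^T\Delta_{l-1}.$$
Given the past, $\xi_l$ has law $\mu_\rho$, with $\rho$ the conditional mean of the sign. The function $x\mapsto\mathrm E\operatorname{sign}(x+U_l)$ is truncation to $[-1,1]$. For $|y|\le1/2$ it follows from (iii) that
$$|\rho+y|\le\max_i\mathrm E\big[|e_i/B|\,1\{|e_i|>B/2\}\big]=o(1/n).$$
At such states the transition laws of $\Delta$ and $\Delta'$ differ by $o(1/n)$ in total variation. Coupling the two chains maximally at each step gives $P(\Delta_m\ne\Delta'_m)\le1-P(\mathcal A_m)+o(1)\to0$.

Finally, we glue the couplings in (d) and (c) to the joint law of the indices, $\Delta'$ and $\Gamma$. With probability tending to one,
$$\theta^{(m)}-\theta_0=B\Delta_m=\sqrt{t_n}\,G+B\delta_m.$$
As $B\le n$, the theorem follows from (b). □

### 6.4. Proof of Theorem 4.1

Put $\overline u=\theta^{(m)}-\theta_0$. By Theorem 4.2 and $kt_n\to0$, we have $\|\overline u\|_2\to0$ in probability, so (6.2) may be used.

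We first bound the effect of an isotropic Gaussian error on one weight. Let $u^{(j)}=\sqrt{t_n}(G_1,\dots,G_j,0,\dots,0)^T$. Expanding in one coordinate at a time gives
$$\Big|w_i(\sqrt{t_n}G)-w_i(0)-\sqrt{t_n}\sum_{j=1}^k\partial_jw_i(u^{(j-1)})G_j\Big|\le Ct_n\|G\|_2^2.$$
The terms of the sum are martingale differences with bounded variances. Therefore
$$\max_i\mathrm E\big(w_i(\sqrt{t_n}G)-w_i(0)\big)^2\le C(kt_n+k^2t_n^2)\le Ckt_n. \tag{6.12}$$

The matrix $W$ of Step 4 is regular on the event (6.8). It is a function of the indices, the errors in $J$ and the variables $T_l,U_l$. Both parts of Lemma 6.1 apply, so $\widehat\beta_{\rm rwlse}$ is sign consistent. For (4.3) it remains to bound $g^Te$, where $g=(A(W)-A(W_0))^T\alpha_n$.

Let $a=ZD_{11}^{-1}\alpha_n/\sqrt n$. This vector is nonrandom and $\|a\|_2\le C$. Multiplying out shows that
$$g=\big(I_n-WZ(Z^TWZ)^{-1}Z^T\big)(W-W_0)a.$$
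Hence $\|g\|_2\le C\|(W-W_0)a\|_2$ for regular $W$. Moreover,
$$\|(W-W_0)a\|_2^2\le C\sum_{i\in J}a_i^2+\sum_{i=1}^na_i^2\big(w_i(\overline u)-w_i(0)\big)^2.$$
The first sum has expectation $2m\|a\|_2^2/n$. For the second, the $w_i$ are Lipschitz with constant $C\sqrt k$. By Theorem 4.2, replacing $\overline u$ by $\sqrt{t_n}G$ changes them uniformly by $o_P(1/n)$. Then (6.12) gives
$$\|(W-W_0)a\|_2^2=O_P(\omega_n^{-1}+kt_n). \tag{6.13}$$

Given $(J,W)$, the sum $\sum_{i\notin J}g_ie_i$ is centered with variance at most $C\|g\|_2^2$. For $i\in J$ we have $g_i=-w_i(0)a_i$. Since $J$ is independent of $e$,
$$\mathrm E\Big(\sum_{i\in J}w_i(0)a_ie_i\Big)^2\le Cm/n.$$
Together with (6.13), this gives $g^Te=O_P(\omega_n^{-1/2}+\sqrt{kt_n})$. This proves (4.3), and (6.3) gives the oracle property.

Finally,
$$\widehat s_n^{\,2}-s_n^2=-\sqrt n\,\alpha_n^T(Z^TWZ)^{-1}Z^T(W-W_0)a,$$
which is $o_P(1)$ by (6.13), while $s_n^2\ge c$. □

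### 6.5. Proof of Proposition 5.1

Here $X^TX=nI_p$, $h_n=k/n$, $b_n=2\pi$, all covariates are $\pm1$, and $1/4\le\sigma^{-2}\le7/4$. The least squares error is $O_P(\sqrt{\log n/n})$ in the maximum norm and $O_P(n^{-1/2})$ in the last coordinate. Conditions (i)–(vii) follow.

The signs $x_{i,k+1}$ are balanced in each group, so $Z^TW(u)Z=nI_k$ for all $u$. In particular $s_n=1$. Let $\bar e_r$ and $\bar f_r$ be the averages of $e_i$ and of $x_{i,k+1}e_i$ over group $r$. The pairs $(\bar e_r,\bar f_r)$ are independent and centered normal, with variances $4/(3k)$ and covariance $-2/(3k)$. For the first coordinate vector $\alpha$,
$$\alpha^T\big(A(W(u))-A(W_0)\big)e=\frac14\sum_{r=1}^k\bar f_r\sin(q_r^Tu). \tag{6.14}$$

The least squares error $u^*=(Z^TZ)^{-1}Z^Te$ satisfies $q_r^Tu^*=\bar e_r$. By Gaussian integration by parts, (6.14) at $u=u^*$ has mean $-\frac16\mathrm E\cos\bar e_1\to-\frac16$. Its variance is at most $k\,\mathrm E[\bar e_1^2\bar f_1^2]=O(1/k)$.

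By Lemma 6.1, $\overline u=\widehat\beta_{\rm lse}(1)-\theta_0$ satisfies $\|\overline u-u^*\|_2=o_P(n^{-1/2})$. Replacing $u^*$ by $\overline u$ changes (6.14) by at most
$$\Big(\sum_r\bar f_r^2\Big)^{1/2}\sqrt k\,\|\overline u-u^*\|_2=o_P(1).$$
Since $k^2=n$, the proof of Theorem 3.1 shows that Lemma 6.1 applies to $W(\overline u)$. The assertion follows from (6.3). □

### 6.6. Proof of Proposition 5.2

The matrix $M$ has zero diagonal, entries in $\{0,\pm1\}$, and $M^2=(k/2)I_k$. Thus $C_{11}=Z^TZ/n$ has unit diagonal and eigenvalues $1/2$ and $3/2$. Also $h_n=k/n$ and
$$C_{11}^{-1}=\frac43\Big(I_k+\frac M{\sqrt{2k}}\Big).$$

The function $\Phi$ vanishes outside $\{N\le3\}$. On this set $|(Mu)_j|\le\log(6k)$ for all $j$, so the first and second partial derivatives of $u^TMu/\log k$ are bounded there. Those of $N$ are at most $N\le3$ in absolute value. This proves (vi), and the other conditions follow as in Section 6.5. Since $\Phi(0)=0$, all true variances equal one.

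The error $\overline u$ of the preliminary estimate has law $\mathcal N(0,C_{11}^{-1}/n)$. Hence
$$\mathrm E[\overline u^TM\overline u]=\frac{\sqrt2\,k^{3/2}}{3n},\qquad\operatorname{Var}(\overline u^TM\overline u)\le\frac{Ck^2}{n^2},\qquad\mathrm EN(\overline u)\le\exp\Big(\frac k{2n}\Big).$$
As $N\ge1$, it follows that $P(\Phi(\overline u)=1)\to1$.

On this event $W_{ii}=1+x_{i,k+1}/2$, so $Z^TWZ=nC_{11}$ and $Z^TW^2Z=\frac54nC_{11}$. Because $W$ is independent of $e$, the variable $\alpha_n^TA(W)e$ is then conditionally $\mathcal N(0,\frac54s_n^2)$. Lemma 6.1 with $J=\emptyset$ completes the proof. □

## REFERENCES

1. J.-Y. Audibert and O. Bousquet, "Combining PAC-Bayesian and Generic Chaining Bounds", J. Machine Learning Research **8**, 863–889 (2007).
2. P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous Analysis of Lasso and Dantzig Selector", Ann. Statist. **37**, 1705–1732 (2009).
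3. J. Bierkens, P. Fearnhead, and G. Roberts, "The Zig-Zag Process and Super-Efficient Sampling for Bayesian Analysis of Big Data", Ann. Statist. **47**, 1288–1320 (2019).
4. R. J. Carroll and D. Ruppert, *Transformation and Weighting in Regression* (Chapman and Hall, New York, 1988).
5. O. Catoni, *PAC-Bayesian Supervised Classification*, IMS Lecture Notes Monogr. Ser. **56** (2007).
6. J. Fan and R. Li, "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties", J. Amer. Statist. Assoc. **96**, 1348–1360 (2001).
7. J. Huang, S. Ma, and C.-H. Zhang, "Adaptive Lasso for Sparse High-Dimensional Regression Models", Statistica Sinica **18**, 1603–1618 (2008).
8. P. J. Huber, "Robust Regression: Asymptotics, Conjectures and Monte Carlo", Ann. Statist. **1**, 799–821 (1973).
9. M. Kolar and J. Sharpnack, "Variance Function Estimation in High-Dimensions", arXiv:1205.4770 (2012).
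10. S. Livingstone and G. Zanella, "The Barker Proposal: Combining Robustness and Efficiency in Gradient-Based MCMC", J. Roy. Statist. Soc. Ser. B **84**, 496–523 (2022).
11. M. Lou, G. Bresler, and A. Pananjady, "Computationally Efficient Reductions between Some Statistical Models", arXiv:2402.07717 (2024).
12. G. Lugosi and G. Neu, "Online-to-PAC Conversions: Generalization Bounds via Regret Analysis", arXiv:2305.19674 (2023).
13. L. Mauri and G. Zanella, "Robust Approximate Sampling via Stochastic Gradient Barker Dynamics", in *Proc. AISTATS* (2024).
14. Z. Mensch, L. Holdijk, S. Duffield, M. Aifer, P. J. Coles, M. Welling, and M. C. N. Cheng, "Robust Stochastic Gradient Posterior Sampling with Lattice Based Discretisation", arXiv:2602.15925 (2026).
15. J. Sharpnack and M. Kolar, "Mean and Variance Estimation in High-Dimensional Heteroscedastic Models with Non-Convex Penalties", arXiv:1410.7874 (2014).
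16. J. A. Tropp, "Improved Analysis of the Subsampled Randomized Hadamard Transform", Adv. Adapt. Data Anal. **3**, 115–126 (2011).
17. J. Wagener and H. Dette, "Bridge Estimators and the Adaptive Lasso under Heteroscedasticity", Math. Methods Statist. **21**, 109–126 (2012).
18. J. Wagener and H. Dette, "The Adaptive Lasso in High-Dimensional Sparse Heteroscedastic Models", Math. Methods Statist. **22**, 137–154 (2013).
19. D. Yu, R. Pan, Y. Liu, D. Zou, and T. Zhang, "StoSignSGD: Unbiased Structural Stochasticity Fixes SignSGD for Training Large Language Models", arXiv:2604.15416 (2026).
20. P. Zhao and B. Yu, "On Model Selection Consistency of Lasso", J. Machine Learning Research **7**, 2541–2563 (2006).
21. J. Zhou and Z. Zhang, "Oracle Power with a Learned Covariance in High Dimensions", arXiv:2604.05055 (2026).
22. F. Ziel, "Iteratively Reweighted Adaptive Lasso for Conditional Heteroscedastic Time Series with Applications to AR–ARCH Type Processes", Comput. Statist. Data Anal. **100**, 773–793 (2016).
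23. H. Zou, "The Adaptive Lasso and Its Oracle Properties", J. Amer. Statist. Assoc. **101**, 1418–1429 (2006).
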